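# Semidefinite programming with many blocks at nearly the cost of checking or rescaling the blocks once

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization of a linear function of $n$ variables under $m$ linear matrix inequalities of order $\mu$, given a strictly feasible point and inner and outer radii of the feasible set. Our two methods are randomized and work in exact real arithmetic. In this abstract we omit logarithmic factors, including those in the accuracy and in the ratio of the radii.

The first method needs $(m+n)\mu$ matrix–vector products with single blocks, where the adjoint operation also counts as a product. For $m\ge n$ this is the number needed to write out the blocks at one point, and we prove a matching lower bound. In particular, a problem with $m\ge s^5$ Lyapunov inequalities of order $s$ is solved in $ms^3$ operations of traditional linear algebra, which is the traditional cost of testing one candidate solution.

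The second method solves dense problems with $n\ge\mu$ and $m\ge n^{2.3}$ at the cost of one congruence transformation of the data. With the current bounds for fast matrix multiplication, this is the input size $mn\mu^2$ times $\mu^{1/8+o(1)}$.

**Key words:** semidefinite programming; linear matrix inequalities; cutting-plane methods; rank one corrections; random compressions

# 1 Introduction

This paper concerns the arithmetic cost of semidefinite programs with many diagonal blocks. We show that such a program can be solved to high accuracy while spending on each block, on average, little more than it costs to check or rescale that block once.

## 1.1 The problem

Let $\mathcal A_1,\dots,\mathcal A_m$ be affine maps from $\mathbf R^n$ to the symmetric $\mu\times\mu$ matrices, and let $c\ne0$. The problem is

$$\text{minimize } c^Tx\quad\text{subject to}\quad \mathcal A_j(x)\succeq0,\quad j=1,\dots,m. \tag{1}$$

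Smaller blocks are padded with an identity matrix. We regard $\mathcal A_j$ also as a linear map on $\mathbf R^{n+1}$, with $\mathcal A_j(x)=\mathcal A_j(1,x)$.

Let $G$ be the feasible set. Throughout the paper we are given a point $x^0$ with all $\mathcal A_j(x^0)\succ0$, and radii $0<\rho\le R$ such that

$$B(x^0,\rho)\subset G\subset B(x^0,R). \tag{2}$$

Put $c^*=\min_Gc^Tx$ and $\Gamma=\max_Gc^Tx-c^*$. For $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a point $x\in G$ with $c^Tx-c^*\le\varepsilon\Gamma$. We write

$$L=\ln\frac{3nR}{\rho\varepsilon}.$$

We count exact real operations. Comparisons, square roots, logarithms and samples from standard scalar distributions have unit cost. The permitted failure probability is $\delta\in(0,1)$, and $\tilde O$ hides a fixed power of $\ln(2mn\mu L/\delta)$. The symbol $\omega$ denotes an exponent such that $n\times n$ matrices can be multiplied and inverted in $O(n^\omega)$ operations. Traditional linear algebra has $\omega=3$, and any $\omega>9/4$ is now admissible [Op 26].

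We consider two forms of the data.

*Product form.* A *product* with block $j$ is either of the following operations:

- given $w\in\mathbf R^{n+1}$ and $u\in\mathbf R^\mu$, compute $\mathcal A_j(w)u$;
- given $u,v\in\mathbf R^\mu$, compute the coefficients of the linear form $w\mapsto u^T\mathcal A_j(w)v$.

A product costs at most $\tau$ operations, and we take $\tau\ge n+\mu^2$. Checking one point by writing out and factorizing the blocks takes $m\mu$ products and $O(m\mu\tau)$ operations.

*Dense form.* Each block is given by its $n+1$ coefficient matrices, so the input has size of order $mn\mu^2$. To *rescale* a block means to compute the coefficient matrices of $W^T\mathcal A_j(\cdot)W$ for a given $W$.

## 1.2 Basic methods and their cost

The short-step barrier method makes $O(\sqrt{m\mu})$ Newton steps per digit. Nesterov and Nemirovskii [NN 93] accelerated it in two ways. One uses prescaled conjugate gradients. The other, following Karmarkar [Ka 84], refreshes the contribution of a block to the Hessian only when that block has changed by a constant factor. Both schemes still evaluate all $m$ blocks at every step, and Section 5 of [NN 93] names the exact evaluation of the gradient as an obstacle to acceleration.

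The cutting-plane methods of [Va 96, LSW 15, JLSW 20] make about $n$ separation queries, each of which may examine all the blocks. The barrier of Song and Zhang [SZ 26a] reduces the number of interior point iterations to about $\sqrt n$. The running times in [JKLPS 20, SZ 26a, SZ 26b] are stated for a single block. The last of these papers avoids evaluating that block in full at every iteration, and reaches the exponent $13/4$ for a dense block whose order is comparable with $n$.

Nearly linear time is known for tall dense linear programs [BLSS 20]. It is also known for tall problems whose blocks have bounded dimension [LPTWY 25]. We know of no such result when the order of the blocks grows.

## 1.3 Acceleration: motivation and summary of results

All the general methods just listed do at least the work of polynomially many feasibility checks when applied to (1). We ask whether this factor is necessary.

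**Theorem 1.1** *Let (1) be given in product form, together with $x^0,\rho,R$ as in (2). There is a randomized method which, with probability at least $1-\delta$, finds an $\varepsilon$-solution using*

$$\tilde O\big((mL+nL^2)\mu\big)$$

*products and $\tilde O((mL+nL^2)\mu\tau)+O(n^{1+\omega}L^2)$ operations in all.*

For $m\ge n$ the number of products is optimal up to logarithmic factors, among which we count $L$.

**Theorem 1.2** *There is an absolute constant $\delta_0>0$ with the following property. Let $m,\mu\ge2$. Suppose a randomized method accesses the blocks only through products and solves every instance with $n=1$, $R/\rho=2$, $\varepsilon=\delta_0/(m^2\mu)$ with probability at least $1-\delta_0$. Then in the worst case it makes more than $(m-1)\mu/4$ products.*

For dense blocks a single product may cost as much as reading the whole block. A second method does better here.

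**Theorem 1.3** *Let (1) be given in dense form with $n\ge\mu$, together with $x^0,\rho,R$ as in (2). Let $\sigma\ge2$ be such that, for every $d\le\mu$, an $nd\times d$ matrix can be multiplied by a $d\times d$ matrix in $O(nd^\sigma)$ operations. There is a randomized method which, with probability at least $1-\delta$, finds an $\varepsilon$-solution in*

$$\tilde O\big((mL+n\sqrt m\,L^2)\,n\mu^\sigma\big)+O(n^{1+\omega}L^2)$$

*operations.*

The quantity $n\mu^\sigma$ bounds the cost of rescaling one block. Any $\sigma>17/8$ is admissible, by the bound $\omega(2,1,1)\le25/8$ recorded in [SZ 26b, Fact 2.1]. For every $\zeta>0$ one may take $\sigma=2+\zeta$ once $n$ exceeds a suitable fixed power of $\mu$ [LR 83].

Both methods use one scheme (Section 2). A strictly feasible point moves towards the current query of a cutting-plane method, and each block is examined only as often as its own motion requires. While the query satisfies a block, the determinant of that block, suitably homogenized, grows. Its total growth is bounded, and this pays for the work.

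The difficulty is that a block can undergo about $\mu$ changes per digit, each by a constant factor in one direction. We cannot afford to examine it in full after each of them. Section 3 handles such a change with a few products. Section 4 follows a dense block through a nested family of random compressions.

Several ingredients have predecessors:

- Moving an inner point towards an outer one is the idea of in-out separation and of projective cutting planes [BN 07, Po 20].
- Rank one corrections controlled by a determinant potential appear in [DH 07, Vl 23].
- Our clocks combine Cauchy sketches [In 06] with the tree sampling and rejection of [BLL 21, SZ 26b].
- Screening by random constraints goes back to [Cl 95].
- Random compressions were used to test positive semidefiniteness in [NSW 22].
- Theorem 1.2 adapts the Wishart argument of [BHSW 20].

# 2 The Moving-Point Scheme

## 2.1 Preliminary remarks

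For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. We write $B=B_+-B_-$ for the decomposition of a symmetric matrix into positive and negative parts. Vector norms are Euclidean and are written $|\cdot|$.

We use Vaidya's method [Va 96] in the following form. Let $K\subset B(x^0,R)$ be convex and let $0<\rho'\le R$. The method generates queries $z$, and each query is answered by a halfspace that contains $K$ and not $z$. After $O(n\ln(2nR/\rho'))$ answers it concludes correctly that $K$ contains no ball of radius $\rho'$. It spends $O(n^\omega)$ operations per query.

A *cut* for $z$ is a pair $(j,u)$ with $u^T\mathcal A_j(z)u<0$. It gives the answer $\{x: u^T\mathcal A_j(x)u\ge0\}$, which is valid for every $K\subset G$.

## 2.2 Acceleration strategy: outline

We construct a trajectory in $\mathbf R^{n+1}$, for $t\ge1$, by

$$w(1)=(1,x^0),\qquad \dot w(t)=(1,z(t)).$$

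The *target* $z(t)$ is piecewise constant and need not be feasible. Write

$$w(t)=t\,(1,y(t)),\qquad M_j(t)=\mathcal A_j(w(t))=t\,\mathcal A_j(y(t)).$$

Thus $y(t)$ is a weighted average of $x^0$ and the past targets, and $\dot M_j=\mathcal A_j(z)$. The time $t$ is simulated: the computation jumps from one event to the next.

Each block has a *monitor*, whose task is to keep $M_j(t)\succ0$. Its only means of doing so is to report a cut for the current target.

We also keep a number $\underline c$, initially $c^Tx^0-R|c|$. While $c^Ty-\underline c>\varepsilon\rho|c|$, we perform the following *phase*.

1. Let $t_0$ be the current time and put $\lambda=(\underline c+c^Ty(t_0))/2$. Start Vaidya's method for $K=\{x\in G:c^Tx\le\lambda\}$ with $\rho'=\varepsilon\rho/2$.
2. Answer a query $z$ with $c^Tz>\lambda$ by the halfspace $c^Tx\le\lambda$. Otherwise make $z$ the target, let time run until some monitor reports a cut, and answer with that cut.
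3. If $t$ reaches $2t_0$, end the phase. If Vaidya's method terminates first, set $\underline c=\lambda$ and end the phase.

The monitors are not restarted between phases. The output is the final $y$.

**Proposition 2.1** *There are $O(L)$ phases and at most $Q=O(nL^2)$ queries. If all $M_j(t)$ stay positive definite, then the output is an $\varepsilon$-solution, and at all times*

$$\ln\det M_j(t)-\ln\det M_j(1)\le O(\mu L). \tag{3}$$

**Proof.** Every target of a phase has $c^Tz\le\lambda<c^Ty(t_0)$. If $t$ reaches $2t_0$, then $c^Ty(2t_0)\le(c^Ty(t_0)+\lambda)/2$, so the gap $c^Ty-\underline c$ is multiplied by at most $3/4$. In the other case it is multiplied by at most $1/2$. This bounds the numbers of phases and queries, and it gives $\ln t=O(L)$.

Let $x^*$ be optimal. The set $x^*+\frac\varepsilon2(B(x^0,\rho)-x^*)$ is a ball of radius $\rho'$ in $G$, and on it the objective is at most $c^*+\varepsilon\Gamma/2$. Hence $\underline c\le c^*+\varepsilon\Gamma/2$ at all times. Since $\Gamma\ge2\rho|c|$, the output has $c^Ty-c^*\le\varepsilon\Gamma$. It is feasible because $M_j\succ0$ for all $j$.

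Finally, for $y\in G$ the point $x^0-(\rho/R)(y-x^0)$ lies in $G$. Therefore $\mathcal A_j(y)\preceq(1+R/\rho)\mathcal A_j(x^0)$, and (3) follows. ∎

## 2.3 Probability conventions

Put $\ell=C_0\ln(2mn\mu L/\delta)$, where $C_0$ is a large absolute constant. A *step* is a query, a clock operation (Section 2.4), a Krylov test (Section 3) or a round (Section 4). We abort the run after $e^{\ell/4}$ steps, or if an operation is undefined.

An event is *negligible* if its probability is at most $e^{-\ell/2}$. We shall exclude $O(1)$ negligible events per step, so their total probability is at most $\delta$. Outside these events our estimates bound the number of steps by $(mn\mu L\ell)^{O(1)}$. For large $C_0$ the run is therefore not aborted.

## 2.4 Clocks

We cannot visit every monitor whenever the target changes. Instead the monitors place linear forms $f_1,\dots,f_p$ on $\mathbf R^{n+1}$ in $p$ slots, where $p\le m\ell^{O(1)}$. Slot $i$ *rings* at the Poisson rate $|f_i(1,z)|$, independently of the other slots.

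There are three clock operations: replace a form, replace $z$, and generate the time and slot of the next ring. A ring that falls after the end of the current phase is discarded, which is legitimate by memorylessness.

**Proposition 2.2** *The clock operations can be implemented at a cost of $\tilde O(n)$ each. The implementation can be coupled with the ideal clocks so that the two agree outside negligible events, even if the forms and targets depend on earlier rings.*

The proof is in Appendix A. From now on we work with ideal clocks.

Each monitor works in *trials*. A trial uses fresh random variables. These include the unit-rate Poisson processes which, run at the speed of its slots, produce its rings. Until it ends, a trial affects nothing outside its own monitor.

**Remark 2.1** *If a trial has some property with probability at least $1-\pi$ along every fixed trajectory with at most $Q$ linear pieces, then it has this property with probability at least $1-\pi$ in the actual run.*

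Indeed, fix the past and all random variables that do not belong to the trial. Continue the run with this monitor switched off. The resulting trajectory does not depend on the variables of the trial, and the actual trajectory follows it until the trial ends or the run stops.

# 3 Acceleration by Rank One Corrections

## 3.1 The method

A *Krylov test* for a symmetric $\mu\times\mu$ matrix $H$, with tolerance $\eta\in(0,1)$, proceeds as follows. Draw a Gaussian vector $g$ and form the span of $g,Hg,\dots,H^qg$, where $q=O(\ell/\sqrt\eta)$. By symmetric elimination, find a vector $u$ in this span with $u^THu<0$, if there is one.

If $\lambda_{\min}(H)\le-\eta\|H\|<0$, the test finds such a vector except with probability $e^{-\ell}$. This is the bound of [KW 92] for the Lanczos method with a random start, applied to $\|H\|I-H$.

The monitor of block $j$ keeps a nonsingular matrix $W$. Put

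$$X=W^TM_j(t)W,\qquad B=W^T\mathcal A_j(z(t))W.$$

These matrices are never formed. Multiplying either of them by a vector costs one product and $O(\mu^2)$ further operations. While $W$ is fixed, $\dot X=B$. Initially we choose $W$ by Cholesky factorization so that $X=I$.

At the start of a trial, draw $k=C\ell$ independent pairs $(g_a,h_a)$ of standard Gaussian vectors, where $C\ge8$ is a large absolute constant. Place the forms $w\mapsto(Wg_a)^T\mathcal A_j(w)(Wh_a)$ in the slots of the block. The block then rings at the rate

$$\nu=\sum_{a=1}^k|g_a^TBh_a|.$$

The trial ends at the first ring. The monitor then does the following and starts a new trial.

**1.** With probability $\mu^{-1/2}$, *mark* the ring and apply a Krylov test to $B$ with tolerance $1/(8\mu)$. If the test finds $u$, report the cut $(j,Wu)$.

**2.** Apply Krylov tests with tolerance $1/3$ to both matrices $\frac18I\pm(X-I)$. If one of them finds a vector $u$, normalize it, put $a=u^TXu$, perform the *correction*

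$$W\leftarrow W\big(I+(a^{-1/2}-1)uu^T\big), \tag{4}$$

and repeat this item. If neither test finds a vector, stop.

**Lemma 3.1** *Outside negligible events, throughout every trial,*

$$\tfrac k2\|B\|_F\le\nu\le k\|B\|_F,\qquad\|X-I\|\le\tfrac12. \tag{5}$$

*In particular, all $M_j(t)$ stay positive definite.*

**Proof.** For fixed $B$ we have $\mathbf E|g^TBh|=\sqrt{2/\pi}\,\mathbf E|Bh|$. By Jensen's inequality this lies between $(2/\pi)\|B\|_F$ and $\sqrt{2/\pi}\,\|B\|_F$. The variable $g^TBh$ has subexponential norm $O(\|B\|_F)$. Bernstein's inequality therefore gives the bounds on $\nu$ except with probability $e^{-\ell}$. By Remark 2.1 it suffices to apply this to $Q$ fixed matrices.

The integral of $\nu$ over a trial is at most a standard exponential variable. It is therefore at most $\ell$, except with probability $e^{-\ell}$. Hence $X$ moves by at most $2\ell/k\le1/4$ in norm during the trial.

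It remains to show that $\|X-I\|\le1/4$ at the start of each trial. If $\|X-I\|>1/4$, then one of the matrices $H=\frac18I\pm(X-I)$ has

$$\lambda_{\min}(H)=\tfrac18-\|X-I\|\le-\tfrac13\big(\tfrac18+\|X-I\|\big)\le-\tfrac13\|H\|.$$

So item 2 does not stop at such an $X$. ∎

## 3.2 Key estimate

All the work will be charged to the total motion of the blocks,

$$J=\sum_{j=1}^m\int\|B_j(t)\|_1\,dt.$$

We need a standard fact. Let $N(t)$ be a counting process with integrated intensity $\Lambda(t)$. Then $\exp(\theta N-(e^\theta-1)\Lambda)$ is a nonnegative supermartingale. The maximal inequality with $\theta=\pm1$ shows that, except with probability $2e^{-\ell}$, at all times

$$N\le2\Lambda+\ell,\qquad\Lambda\le2(N+\ell). \tag{6}$$

**Proposition 3.1** *Outside negligible events, $J=O(\mu(mL+Q+\ell))$.*

**Proof.** Call a block *adverse* at a given time if $\lambda_{\min}(B)<-\|B\|/(8\mu)$. Split $J=J'+J''$, where $J''$ is the contribution of adverse blocks.

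**1.** A marked ring of an adverse block produces a cut, so there are at most $Q$ such rings. By (5), an adverse block produces them at the rate

$$\mu^{-1/2}\nu\ge\mu^{-1/2}\|B\|_F\ge\|B\|_1/\mu.$$

The second inequality in (6) now gives $J''\le2\mu(Q+\ell)$.

**2.** By (5) we have $\frac23I\preceq X^{-1}\preceq2I$. Hence

$$\frac d{dt}\ln\det M_j=\operatorname{Tr}(X^{-1}B)\ge\tfrac23\operatorname{Tr}B_+-2\operatorname{Tr}B_-. \tag{7}$$

The right side is always at least $-2\|B\|_1$. If the block is not adverse, then $\|B\|=\lambda_{\max}(B)$ and

$$\operatorname{Tr}B_-\le\|B\|/8\le\operatorname{Tr}B_+/8.$$

In that case the right side of (7) is at least $\frac5{12}\operatorname{Tr}B_+\ge\frac13\|B\|_1$.

Integrate (7), sum over $j$ and use (3). This gives $\frac13J'-2J''\le O(m\mu L)$. Together with part 1, it proves the proposition. ∎

## 3.3 Complexity: proof of Theorem 1.1

By (5) and (6), there are at most $2kJ+\ell$ rings, and at most $2kJ/\sqrt\mu+\ell$ of them are marked.

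To count the corrections, consider for each block the potential

$$\Phi=\operatorname{Tr}X-\ln\det X-\mu\ge0,$$

which is initially zero. During a trial,

$$\dot\Phi=\operatorname{Tr}\big((I-X^{-1})B\big)\le\|B\|_1.$$

A correction (4) changes $\operatorname{Tr}X$ by $1-a$ and $\ln\det X$ by $-\ln a$. It therefore decreases $\Phi$ by $a-1-\ln a$. Since $|a-1|>1/8$, this decrease is at least $1/200$. Hence there are at most $200J$ corrections.

A correction or an unmarked ring costs $\tilde O(1)$ products and $\tilde O(\tau)$ operations, including the clock operations. A marked ring costs $\tilde O(\sqrt\mu)$ times as much. Initialization takes $\tilde O(m\mu)$ products and $\tilde O(m\mu\tau)$ operations. Each query needs at most one further product, and $O(n^\omega)$ operations in Vaidya's method.

The theorem now follows from Lemma 3.1 and Propositions 2.1 and 3.1. ∎

## 3.4 Lower bound: proof of Theorem 1.2

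A *Wishart matrix of order $d$* is $Y=ZZ^T$, where $Z$ is a $d\times d$ standard Gaussian matrix. By [Sz 91] there are absolute constants $c_1,c_2>0$ such that

$$c_1t\le\mathbf P\{\lambda_{\min}(Y)\le t^2/d\}\le c_2t,\qquad0<t\le1. \tag{8}$$

Let $Y_1,\dots,Y_{m-1}$ be independent Wishart matrices of order $\mu$. Consider maximizing $x$ subject to $Y_j-xI\succeq0$ and $-2\le x\le1$, the last two inequalities forming block $m$. Take $x^0=-1$, $\rho=1$ and $R=2$. The optimal solution is $x^*=\min\{1,\min_j\lambda_{\min}(Y_j)\}$, and $\Gamma\le3$.

Put $b=\alpha^2/(m^2\mu)$, where $\alpha>0$ is a small absolute constant. By (8),

$$\mathbf P\{x^*\le2b\}\le\sqrt2\,c_2\alpha\le\tfrac14.$$

If $\delta_0\le\min\{1/4,\alpha^2/3\}$, then $\varepsilon\Gamma\le b$. A method with the stated guarantee thus outputs some $x>b$ with probability at least $1/2$.

Every product with a block $j<m$ can be answered by revealing one vector $Y_ju$. For a fixed unit vector $u$, the Schur complement of $u^TYu$ in a Wishart matrix $Y$ is Wishart of order one less, and is independent of $Yu$. We apply this after each product, as in [BHSW 20]. Conditionally on all the answers, the Schur complements $Y_j'$ of the queried subspaces are then independent Wishart matrices. Also $\lambda_{\min}(Y_j)\le\lambda_{\min}(Y'_j)$, because $(Y_j')^{-1}$ is a compression of $Y_j^{-1}$.

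Suppose at most $(m-1)\mu/4$ products are made. Then at least $(m-1)/2\ge m/4$ of the $Y_j'$ have order at least $\mu/2$. By (8), each of these has an eigenvalue at most $b$ with probability at least $c_1\alpha/(2m)$. So, whatever the answers were, $x^*\le b$ with conditional probability at least $1-e^{-c_1\alpha/8}$.

The output is therefore infeasible with probability at least $(1-e^{-c_1\alpha/8})/2$. For small $\delta_0$ this is a contradiction. ∎

# 4 Acceleration by Random Compressions

For a dense block we want a trial that costs one rescaling and lasts until $\ln\det M_j$ has grown by a constant multiple of $\mu$. During such a trial individual eigenvalues may grow enormously. We must still notice in time if a single eigenvalue starts to fall.

## 4.1 Preliminary remarks

Call a symmetric matrix of order $d$ *tame* if it is $\succeq-\frac12I$ and fewer than $d/16$ of its eigenvalues exceed 1. Then fewer than $d/16$ of its singular values exceed 1.

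**Lemma 4.1** *Let $\Delta$ be a symmetric matrix of order $d$, and let $r\le d$ be a positive multiple of 16. Let $\Omega$ be a $d\times r$ matrix with independent $N(0,1/r)$ entries, and put $\tilde\Delta=32\,\Omega^T\Delta\Omega$.*

(i) *If $\Delta$ has an eigenvalue $\le-1/4$, or has $r$ eigenvalues $\ge1/4$, then $\tilde\Delta$ is tame with probability at most $2e^{-r/50}$.*

(ii) *If $\Delta\succeq0$, then for every $\theta>0$,*

$$\mathbf P\{\ln\det(I+\tilde\Delta)\ge32\ln\det(I+\Delta)+\theta\}\le e^{-\theta}.$$

**Proof.** By rotational invariance we may assume that $\Delta$ is diagonal.

**1.** Suppose $\Delta_{11}=-\lambda\le-1/4$, and let $g^T$ be the first row of $\Omega$. Then

$$\tilde\Delta=D'-32\lambda gg^T,$$

where $D'$ is independent of $g$. Let $P$ be the orthogonal projector onto the span of eigenvectors belonging to the $r/2$ smallest eigenvalues of $D'$. The variable $r|Pg|^2$ is $\chi^2$ with $r/2$ degrees of freedom. So $|Pg|^2\ge1/4$ except with probability $e^{-r/32}$.

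If $\tilde\Delta$ is tame, interlacing shows that at most $r/16$ eigenvalues of $D'$ exceed 1. Hence $D'\preceq I$ on the range of $P$. For $v=Pg/|Pg|$ we obtain

$$v^T\tilde\Delta v\le1-32\lambda|Pg|^2\le-1,$$

which contradicts tameness.

**2.** Suppose $r$ eigenvalues of $\Delta$ are at least $1/4$. Write $\Omega=[\Omega_1\ \Omega_2]$, where $\Omega_2$ has $r/16$ columns.

The least singular value of a $p\times q$ standard Gaussian matrix, $p\ge q$, is at least $\sqrt p-\sqrt q-\theta$ except with probability $e^{-\theta^2/2}$ [DS 01]. We use this twice, with $\theta=\sqrt r/5$ and $q=r/16$.

First apply it to the $r$ rows of $\Omega_2$ that correspond to the large eigenvalues. It gives $|\Delta\Omega_2v|\ge|v|/8$ for all $v$. Then condition on $\Omega_2$ and apply it to the restriction of $\Omega_1^T$ to the range of $\Delta\Omega_2$, with $p=15r/16$. It gives $|\Omega_1^T\Delta\Omega_2v|\ge|v|/16$.

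Thus the submatrix $32\,\Omega_1^T\Delta\Omega_2$ of $\tilde\Delta$ has $r/16$ singular values at least 2, and $\tilde\Delta$ is not tame. This proves (i).

**3.** For a set $S$ of $i$ rows of $\Omega$,

$$\mathbf E\det(\Omega_S\Omega_S^T)=r(r-1)\cdots(r-i+1)/r^i\le1.$$

Expanding $\det(I+\tilde\Delta)=\det(I+32\Delta\Omega\Omega^T)$ in principal minors gives

$$\mathbf E\det(I+\tilde\Delta)\le\det(I+32\Delta)\le\det(I+\Delta)^{32}.$$

Markov's inequality proves (ii). ∎

## 4.2 The method

Put $\gamma=1/80$, $d_0=C\ell$ and $k=\lceil C\ell\rceil$, where $C$ is a large absolute constant.

We define a recursive procedure, the *watch*. Its input is a linear map $\mathcal B$ from $\mathbf R^{n+1}$ to the symmetric matrices of order $d$, stored by its coefficients. A watch started at time $t_0$ follows the path

$$D(t)=\mathcal B(w(t)-w(t_0)).$$

It works in *rounds*. At the start $s$ of a round it computes $W$ with $W^T(I+D(s))W=I$. For this round define

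$$\Delta(t)=W^T(D(t)-D(s))W.$$

The length of the round, and a threshold $g_d$, are determined as follows.

- If $d>d_0$, put $r=16\lfloor d/8192\rfloor$, so that $d/1024\le r\le d/512$. Draw $\Omega$ as in Lemma 4.1 and start a watch for the map $32\,\Omega^TW^T\mathcal B(\cdot)W\Omega$. The round ends when that watch returns. Put $g_d=\gamma r/64$.
- If $d\le d_0$, place the $d^2$ entries of $8k\,W^T\mathcal B(\cdot)W$ in the slots of the block. The round ends after $k$ rings. Put $g_d=1/(32d)$.

At the end $s'$ of the round, the watch computes $\Delta(s')$ and $D(s')$. It returns if

$$\Delta(s')\not\succeq0,\quad\text{or}\quad\ln\det(I+\Delta(s'))<g_d,\quad\text{or}\quad\ln\det(I+D(s'))\ge\gamma d. \tag{9}$$

Otherwise it begins another round.

The quantities $\ln\det(I+\Delta(s'))$ of successive rounds add up to $\ln\det(I+D)$. Consequently a watch has at most $1+\gamma d/g_d$ rounds, and at the start of each of them

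$$D(s)\succeq0,\qquad\ln\det(I+D(s))<\gamma d. \tag{10}$$

**The monitor.** A trial of block $j$ starting at time $t_0$ computes $W_0$ with $W_0^TM_j(t_0)W_0=I$ and runs a watch for $W_0^T\mathcal A_j(\cdot)W_0$. The trial ends when this watch returns. The monitor then tests by symmetric elimination whether $\mathcal A_j(z)\succeq0$ for the current target, and reports a cut if the test fails. A new trial begins.

**Screening.** We make one addition to the scheme of Section 2.2. Before a query $z$ becomes the target, we test it on $\lceil\sqrt m\,\rceil$ independent, uniformly chosen blocks. If one of them is violated, we answer at once with a cut. Outside negligible events, every target therefore violates at most $\ell\sqrt m$ blocks.

## 4.3 Key estimate

**Proposition 4.1** *Fix the trajectory $w(\cdot)$. Outside $O(1)$ negligible events for each round at each depth of the recursion, a watch of order $d$ has the following properties.*

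(a) *$D(t)$ is tame at all times up to and including the return.*

(b) *If the watch returns at time $t_1$, and $D$ is nondecreasing on $[t_0,t_1]$ in the semidefinite order, then $\ln\det(I+D(t_1))\ge\gamma d$.*

**Proof.** We use induction on $d$. We first prove two claims about a single round, conditionally on everything before its start $s$.

(a′) Throughout the round, $\Delta(t)\succeq-\frac14I$, and fewer than $d/32$ eigenvalues of $\Delta(t)$ exceed $1/4$.

(b′) If $\Delta$ is nondecreasing during a completed round, then $\ln\det(I+\Delta(s'))\ge g_d$.

**1.** Let $d\le d_0$, and put $v(t)=\int_s^t\sum_{a,b}|\dot\Delta_{ab}|$. The round ends when $8kv$ reaches the $k$-th arrival time of a unit-rate Poisson process. Outside a negligible event that time lies in $[k/2,2k]$. So $\|\Delta(t)\|\le v(t)\le1/4$, which gives (a′).

Also $v(s')\ge1/16$. If $\dot\Delta\succeq0$, then $\sum_{a,b}|\dot\Delta_{ab}|\le d\operatorname{Tr}\dot\Delta$. Hence

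$$\ln\det(I+\Delta(s'))\ge\ln(1+\operatorname{Tr}\Delta(s'))\ge\ln\Big(1+\frac1{16d}\Big)\ge g_d,$$

which is (b′).

**2.** Let $d>d_0$. The inner watch follows $\tilde\Delta(t)=32\,\Omega^T\Delta(t)\Omega$. Once $\Omega$ is drawn this path is fixed, so the induction hypothesis applies to it. Since $r\ge C\ell/1024$, the exceptional events of Lemma 4.1 used below are negligible.

Let $t^*$ be the first time, if any, at which $\Delta$ has an eigenvalue $\le-1/4$ or has $r$ eigenvalues $\ge1/4$. This time does not depend on $\Omega$. By Lemma 4.1(i), $\tilde\Delta(t^*)$ is not tame. By (a) for the inner watch, the round ends before $t^*$. This gives (a′).

Let $t_*$ be the last time such that $\Delta$ is nondecreasing on $[s,t_*]$ and $\ln\det(I+\Delta(t_*))\le g_d$. This time does not depend on $\Omega$ either. Lemma 4.1(ii) with $\theta=\gamma r/2$ gives

$$\ln\det(I+\tilde\Delta(t_*))<32g_d+\gamma r/2=\gamma r.$$

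If (b′) failed, we would have $s'\le t_*$, and monotonicity would give $\ln\det(I+\tilde\Delta(s'))<\gamma r$. This contradicts (b) for the inner watch.

**3.** We now derive (a). During a round,

$$I+D(t)=W^{-T}(I+\Delta(t))W^{-1}.$$

By (a′) and (10), this is $\succeq\frac34(I+D(s))\succeq\frac34I$.

By (a′), the inequality $I+D(t)\preceq\frac54(I+D(s))$ holds on a subspace of codimension less than $d/32$. By (10), the inequality $I+D(s)\preceq\frac32I$ holds on a subspace of codimension less than $\gamma d/\ln\frac32<d/32$. On the intersection of these subspaces, $I+D(t)\preceq\frac{15}8I$. So fewer than $d/16$ eigenvalues of $D(t)$ exceed 1, and (a) follows.

Finally, if $D$ is nondecreasing, then (b′) excludes the first two conditions in (9). The watch can then return only through the third, which proves (b). ∎

## 4.4 Complexity: proof of Theorem 1.3

**1. Cost of a trial.** Let $T(d)$ be the worst-case cost of a watch of order $d\le\mu$. For $d\le d_0$ we have $T(d)=\tilde O(n)$.

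For $d>d_0$ there are at most $1+64d/r\le2^{16}+1$ rounds. Each round needs:

- evaluations of $\mathcal B$, at cost $O(nd^2)$;
- operations on single matrices, at cost $O(d^3)\le O(nd^2)$;
- the coefficients of the compressed map, at cost $O(nd^\sigma)$.

For the last item, stack the coefficient matrices, multiply by $W\Omega$, transpose each result, and multiply again. Therefore

$$T(d)\le(2^{16}+1)\big(O(nd^\sigma)+T(r)\big).$$

Since $r\le2^{-9}d$ and $\sigma\ge2$, we have $(2^{16}+1)r^\sigma\le\frac12d^\sigma$. By induction, $T(d)=\tilde O(nd^\sigma)$. A trial, including its initial rescaling and final test, thus costs $\tilde O(n\mu^\sigma)$.

**2. Feasibility.** By Remark 2.1, Proposition 4.1 applies to every trial. Property (a) gives $M_j(t)\succeq\frac12M_j(t_0)$ throughout a trial that starts at $t_0$. All $M_j$ stay positive definite, so Proposition 2.1 applies.

**3. Number of trials.** Call a completed trial of block $j$ *clean* if every target in force during it satisfies block $j$. Then $M_j$ is nondecreasing during the trial, and by (b) the trial increases $\ln\det M_j$ by at least $\gamma\mu$. Any other trial decreases $\ln\det M_j$ by at most $\mu\ln2$.

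A target that violates block $j$ spoils at most one trial of that block. Indeed, if the trial ends while this target is in force, the monitor reports a cut and the target is dropped. By screening, at most $U=Q\ell\sqrt m$ completed trials are therefore not clean. At most $m$ trials are unfinished.

If $N$ is the number of clean trials, summing (3) over the blocks gives

$$\gamma\mu N\le O(m\mu L)+(U+m)\mu\ln2.$$

Hence the total number of trials is $O(mL+Q\ell\sqrt m)$.

Screening costs $O(Q\sqrt m\,n\mu^2)$, and Vaidya's method costs $O(Qn^\omega)$. Substituting $Q=O(nL^2)$ completes the proof. ∎

# 5 Efficiency: examples

In this section we omit all logarithmic factors, including $L$.

## 5.1 General dense case

Let $n\ge\mu$. One Newton step costs $mn^2\mu^2$ in traditional linear algebra, and the Karmarkar-type acceleration of [NN 93] solves the problem in $m^{3/2}n\mu^{5/2}+mn^2\mu^{5/2}$ operations.

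Theorem 1.1 with $\tau=O(n\mu^2)$ gives $(m+n)n\mu^3+n^4$, also in traditional linear algebra. For $m\ge n^2$ the whole solution thus costs no more than one Newton step. With fast multiplication and $m\ge n^{\omega}$, Theorem 1.3 gives $mn\mu^{17/8+o(1)}$.

## 5.2 Lyapunov inequalities

Example 2 of [NN 93, Sect. 3.2.2] has one symmetric matrix variable $P$ of order $s$ and $m$ blocks of the type

$$C_j-A_j^TP-PA_j\succeq0.$$

Here $n$ is of order $s^2$ and $\mu=s$. The first kind of product needs four ordinary matrix–vector multiplications. The second yields a matrix of rank at most four. Hence $\tau=O(s^2)$, and Theorem 1.1 gives

$$ms^3+s^{2+2\omega}$$

operations. The first term dominates for $m\ge s^{2\omega-1}$, that is, for $m\ge s^5$ in traditional linear algebra.

The same bound holds whenever there are boundedly many matrix variables of order $s$, and each block has order $O(s)$ and is a sum of boundedly many terms $UPV$ and a constant.

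## 5.3 Comparison

The table lists the leading terms for large $m$.

| Method | Dense blocks, $n\ge\mu$ | Lyapunov inequalities |
|---|---|---|
| Accelerated path-following [NN 93] | $m^{3/2}n\mu^{5/2}$ | $m^{3/2}s^{4.3}$ |
| Cutting planes [JLSW 20] | $mn^2\mu^2$ | $ms^{2+\omega}$ |
| $\sqrt n$ iterations, each checking all blocks | $mn^{3/2}\mu^2$ | $ms^{1+\omega}$ |
| **This paper** | $mn\mu^{17/8+o(1)}$ | $ms^3$ |
| Checking one point | $mn\mu^2$ | $ms^\omega$ |

The third row is not a published bound. It is what the iteration count of [SZ 26a] would give if each iteration cost only one feasibility check. For $\mu=1$, both of our methods recover the leading term $mn$ known for linear programming [BLSS 20].

# 6 Concluding Remarks

For $m\ge n$, Theorems 1.1 and 1.2 determine the number of products needed for semidefinite programming up to logarithmic factors. For large $m$ the arithmetic cost is within logarithmic factors of one traditional feasibility check in product form, and of one rescaling in dense form.

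Several things are not achieved. For dense blocks the factor $\mu^{\sigma-2}$ still separates our bound from linear time. For Lyapunov inequalities we reach the traditional cost $ms^3$ of a check, and not its fast cost $ms^\omega$. We claim no improvement for a bounded number of blocks. The lower-order terms are quadratic in $L$, the constants in Section 4 are large, and we have not analysed rounding errors.

# 7 Appendix A. Proof of Proposition 2.2

Place the slots at the leaves of a complete binary tree of depth $h=\lceil\log_2p\rceil$, and put $\eta=1/(10(h+1))$. Give slot $i$, once and for all, independent standard Cauchy variables $\xi_{i1},\dots,\xi_{iq}$, where $q=O(\eta^{-2}\ell)$. A node $v$ stores the $q$ forms $\sum_{i\in v}\xi_{ia}f_i$, the sum being over the slots below it. Replacing a form costs $O((h+1)qn)$.

Let $S_v=\sum_{i\in v}|f_i(1,z)|$. Let $\hat S_v$ be the median absolute value of the stored forms at $(1,z)$, which takes $O(qn)$ operations to compute. Call a state $(f_1,\dots,f_p,z)$ *accurate* if

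$$e^{-\eta}S_v\le\hat S_v\le e^\eta S_v\quad\text{for all nodes }v.$$

For a fixed state, the value of each stored form is distributed as $S_v$ times a Cauchy variable. The absolute value of a Cauchy variable has median 1. So a fixed state fails to be accurate with probability $O(pe^{-\ell})$, which is negligible [In 06].

Let $\hat S$ be the estimate at the root. If $\hat S=0$, report that no ring occurs. Otherwise generate *proposals* at the Poisson rate $2\hat S$. For each proposal descend from the root, choosing between the two children with probabilities proportional to their estimates. Let $i$ be the leaf reached, and let $\pi_i$ be the product of the probabilities used. Accept the proposal with probability

$$\min\Big\{1,\ \frac{|f_i(1,z)|}{2\hat S\pi_i}\Big\}.$$

The first accepted proposal is the next ring. Rejected proposals are not disclosed.

In an accurate state, each branching probability is within a factor $e^{2\eta}$ of the ratio of the corresponding exact sums. These ratios telescope. Hence $\hat S\pi_i$ is within a factor $e^{(2h+1)\eta}\le e^{1/5}$ of $|f_i(1,z)|$, and the acceptance probability lies in $[1/3,1)$.

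By Poisson thinning, slot $i$ is accepted at exactly the rate $|f_i(1,z)|$, independently of the other slots. Outside a negligible event, $3\ell$ proposals suffice, and their cost is $\tilde O(n)$.

Thus, for any fixed values of the $\xi_{ia}$, the output in an accurate state has exactly the ideal law. We may therefore couple the implemented run with an ideal run that is independent of the $\xi_{ia}$, so that the two agree until the ideal run reaches an inaccurate state. Conditionally on the ideal run its states are fixed. Each of them is inaccurate with negligible probability, which proves the proposition. ∎
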